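# Consistency of the Sinkhorn Method of Moments: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn Method of Moments (SMM) of Kremer and Schölkopf (2024) estimates a parameter identified by a conditional moment restriction. Its main theorem asserts consistency at rate $n^{-1/2}$ when the entropic parameter $\epsilon$ is drawn from a fixed interval. We show that this theorem is false as stated: the estimator can converge to the wrong value, and it can be consistent without attaining the rate. We then prove a corrected theorem that covers both fixed and vanishing $\epsilon$. Consistency follows in a few lines from one norm comparison and needs no condition on the first-stage estimate. The rate follows from three short estimates.

## 1 Introduction

Instrumental variable (IV) regression recovers a causal relation from confounded data by requiring the residual to have conditional mean zero given an instrument. Kremer and Schölkopf (2024), henceforth KS, use entropic optimal transport to derive an estimator for such restrictions. Their main guarantee is the Consistency theorem in their Section 3.1.

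> **Claim (KS).** Under their identification and regularity assumptions, let $\epsilon$ be uniform on $[\epsilon_1,\epsilon_2]$ for arbitrary $0<\epsilon_1<\epsilon_2$. Then $\hat\theta\to\theta_0$ in probability. Under a further smoothness and rank condition, $|\hat\theta-\theta_0|=O_p(n^{-1/2})$.

Their argument passes through nine lemmas. **The Claim is false, so we cannot prove it at its stated strength.** We instead determine what goes wrong and give a simple proof of a corrected statement.

The simplification is that the weight operator needs no spectral analysis. Its ridge term $\lambda_n$ bounds it from below for free. Using this bound costs a factor $\lambda_n^{-1/2}$, which the sampling error $n^{-1/2}$ absorbs.

**Our contributions**

- We give a counterexample to each of the two assertions of the Claim.
- We prove consistency without Donsker conditions, a non-singular covariance, or convergence of the first stage.
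- We prove the parametric rate for the whole range of regularization exponents considered by KS, without a spectral gap.

Section 2 fixes notation, Section 3 states the corrected theorem, and Section 4 presents the counterexamples. Section 5 discusses earlier work. Proofs are in Appendix A.

## 2 Conditional Moment Restrictions

We observe $n$ independent copies of $\xi=(X,Z)\sim P_0$, with values in $\Xi=\mathcal X\times\mathcal Z$. Here $X=(T,Y)$ collects treatment and outcome, and $Z\in\mathbb R^{d_z}$ is the instrument. For a moment function $\psi$ with values in $\mathbb R^m$, the target $\theta_0\in\Theta\subset\mathbb R^p$ solves
$$E[\psi(X;\theta)\mid Z]=0\quad\text{a.s.}\tag{1}$$
We write $E_n$ for the sample mean and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change between lines but do not depend on $n$.

Instrument functions belong to a Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ with continuous point evaluations. Its elements are $C^\infty$ functions from an open neighborhood of $\mathcal Z$ to $\mathbb R^m$. The closed graph theorem gives
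$$\sup_{z\in K}|\partial^\alpha h(z)|\le C_{\alpha,K}\|h\|\tag{2}$$
for every multi-index $\alpha$ and every compact subset $K$ of that neighborhood. Consequently, the functionals $h\mapsto\partial^\alpha h(z)$ are bounded and norm-continuous in $z$, and $\mathcal H$ is separable.

## 3 Sinkhorn Method of Moments

Fix transport costs $\gamma_t,\gamma_y,\gamma_z\in(0,\infty]$, with $1/\infty=0$. Put $\Gamma_x^{-1}=\operatorname{diag}(\gamma_t^{-1}I,\gamma_y^{-1}I)$ and $\Delta_x=\gamma_t^{-1}\Delta_t+\gamma_y^{-1}\Delta_y$, where $\Delta_t,\Delta_y,\Delta_z$ are ordinary Laplacians. Let $J$ denote a Jacobian.

With $\psi=\psi(x;\theta)$ and $h=h(z)$, define a vector $g_\epsilon(\xi;\theta)\in\mathcal H$ and a positive operator $\omega(\xi;\theta)$ by
$$\begin{aligned}\langle g_\epsilon(\xi;\theta),h\rangle&=\Big(\psi+\frac\epsilon2\Delta_x\psi\Big)^{T}h+\frac{\epsilon}{2\gamma_z}\psi^T\Delta_zh,\\ \langle h,\omega(\xi;\theta)h\rangle&=h^TJ_x\psi\,\Gamma_x^{-1}(J_x\psi)^Th+\gamma_z^{-1}|(J_zh)^T\psi|^2.\end{aligned}\tag{3}$$
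Given $\epsilon_n$, a ridge parameter $\lambda_n>0$ and a first-stage estimate $\bar\theta_n\in\Theta$, set
$$\hat\mu(\theta)=E_ng_{\epsilon_n}(\xi;\theta),\qquad \hat\Omega=E_n\omega(\xi;\bar\theta_n),\qquad \hat S=\hat\Omega+\lambda_nI.$$
Write $\langle u,v\rangle_n=\langle u,\hat S^{-1}v\rangle$, with norm $\|\cdot\|_n$.

The saddle-point objective of KS is $\langle\hat\mu(\theta),h\rangle-\frac{\epsilon_n}2\langle h,\hat Sh\rangle$. As in their Appendix C.2, $\lambda_n$ stands for the ratio $\lambda/\epsilon$ of their main text. The maximum over $h$ equals $\|\hat\mu(\theta)\|_n^2/(2\epsilon_n)$, so their estimator has the following form.

**Definition 3.1 (SMM).** The SMM estimator is any measurable choice of
$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\|\hat\mu(\theta)\|_n.\tag{4}$$

We also allow $\epsilon_n=0$ in (4). This removes the Laplacians and keeps the geometry-aware weight $\hat S^{-1}$.

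Let $\mu_\epsilon(\theta)=Eg_\epsilon(\xi;\theta)$. Conditioning on $Z$ in (3) gives
$$\langle\mu_\epsilon(\theta_0),h\rangle=\frac\epsilon2E[b(Z)^Th(Z)],\qquad b(Z):=E[\Delta_x\psi(X;\theta_0)\mid Z].\tag{5}$$
Restriction (1) does not force $b$ to vanish. We measure this bias by $\beta=(E|b(Z)|^2)^{1/2}$.

### 3.1 Consistency

We state our assumptions and note where they differ from the wording of KS.

**Assumption 3.2 (Identifiability).** $\Theta$ is compact and $\theta_0$ is the only solution of (1).

**Assumption 3.3 (Data regularity).** $\Xi$ is compact, each $\psi(\cdot;\theta)$ is $C^2$ near $\mathcal X$, and $\psi$, $J_x\psi$, $\Delta_x\psi$ are continuous on $\mathcal X\times\Theta$.

KS state continuity in each argument separately. We require it jointly, which justifies the uniform bounds asserted in their Lemma C.4.

**Assumption 3.4 (Instrument functions).** $\mathcal H$ is as in Section 2. For every continuous $r:\mathcal X\to\mathbb R^m$, if $E[r(X)^Th(Z)]=0$ for all $h\in\mathcal H$, then $E[r(X)\mid Z]=0$ a.s.

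This makes their richness condition precise. Their proof also uses the Hilbert structure.

**Assumption 3.5 (Regularization).** The sequence $\lambda_n$ is deterministic, and $cn^{-\rho}\le\lambda_n\le C$ for some $0<\rho<1/2$.

KS write $\lambda_n=O_p(n^{-\rho})$, but their proof uses this order as a lower bound. The remaining two assumptions are needed only for the rate.

**Assumption 3.6 (First stage).** The entries of $\psi(\cdot;\theta)$ and $J_x\psi(\cdot;\theta)$, for $\theta\in\Theta$, form $P_0$-Donsker classes. There are $\bar\theta\in\Theta$ and $\zeta\in(\rho,1/2]$ such that
$$\int w_{\bar\theta_n}\,dP_0=O_p(n^{-\zeta}),\qquad V(Z):=E\big[J_x\psi(X;\bar\theta)\Gamma_x^{-1}J_x\psi(X;\bar\theta)^T\mid Z\big]\succeq cI\ \text{ a.s.}$$
Here $w_\theta(x)$ is the entrywise $\ell_1$ distance between $(\psi,J_x\psi)(x;\theta)$ and $(\psi,J_x\psi)(x;\bar\theta)$.

KS assume that $V$ is non-singular and use this in the uniform sense above in their Lemma C.5.

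**Assumption 3.7 (Smoothness in $\theta$).** On a closed ball $B\subset\Theta$ centered at $\theta_0$, the functions $\psi$ and $\Delta_x\psi$ have $\theta$-derivatives that are continuous on $\mathcal X\times B$. Moreover, $E[J_\theta\psi(X;\theta_0)\mid Z]v=0$ a.s. only for $v=0$.

The joint continuity and the condition on $\Delta_x\psi$ are additions. The rank condition is weaker than that of KS and permits $p>m$.

**Theorem 3.8 (Consistency).** *Let Assumptions 3.2–3.5 hold, and suppose that one of the following applies:*

- **(F)** *$\epsilon_n=\epsilon>0$ is fixed and $\theta_0$ is the only zero of $\mu_\epsilon$.*
- **(V)** *$\epsilon_n\ge0$ is deterministic and $\epsilon_n=o(\lambda_n^{1/2})$.*

*Then $\hat\theta\to\theta_0$ in probability, for every choice of first-stage estimates.*

*Suppose that Assumptions 3.6 and 3.7 also hold. In case (F) with $\gamma_z=\infty$,*
$$|\hat\theta-\theta_0|=O_p(n^{-1/2}),$$
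*except possibly for at most $p$ values of $\epsilon$. In case (V), for all transport costs,*
$$|\hat\theta-\theta_0|=O_p(n^{-1/2}+\beta\epsilon_n).$$

In particular, choosing $\epsilon_n=O(n^{-1/2})$ restores both conclusions of the Claim with no further identification condition.

The theorem also covers a uniform $\epsilon$ drawn independently of the data, provided (F) holds for almost every value. Such a draw avoids the exceptional values almost surely, so one conditions on $\epsilon$ and applies dominated convergence.

### 3.2 Kernel-SMM

Kernel-SMM takes $\gamma_z=\infty$ and a direct sum of reproducing kernel Hilbert spaces. Smooth universal kernels, such as the Gaussian kernel, satisfy Assumption 3.4 because their spaces are dense in $L^2(P_Z)$. The following cases retain the original random choice of $\epsilon$.

**Corollary 3.9.** *Let $\gamma_z=\infty$ and let Assumptions 3.2–3.7 hold. Both conclusions of the Claim are valid in each of these cases:*

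1. *$E[\Delta_x\psi(X;\theta)\mid Z]=0$ for every $\theta$, as in linear IV regression.*
2. *$\beta=0$ and $\psi$ is affine in $\theta$.*
3. *$\beta=0$ and $\epsilon_2$ is sufficiently small.*

## 4 Counterexamples

Both examples have $p=m=1$, $\theta_0=\bar\theta_n=\bar\theta=0$, $\zeta=1/2$ and $\lambda_n=n^{-1/4}$. The data are bounded, and $\psi$ is a fixed polynomial minus $\theta$, with $E[\psi\mid Z]=-\theta$. The identification, smoothness, Donsker and rank conditions on $\psi$ are therefore immediate. With the choices of $\mathcal H$ and the values of $V$ below, all assumptions of KS hold, as do Assumptions 3.2–3.7.

**Inconsistency.** Let $Z$ be uniform on $\{0,1\}$, and let the confounder $U$ be an independent uniform sign. For $\gamma_t<\infty$ and arbitrary $\gamma_y,\gamma_z$, put
$$T=Z+U,\qquad Y=T^2+U,\qquad \psi=y-t^2-\theta,\qquad \Theta=[-1-\epsilon_2/\gamma_t,\,1].$$
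Then $V(Z)=4(1+Z^2)/\gamma_t+1/\gamma_y$. Let $\mathcal H$ have an orthonormal basis of two smooth functions $\phi_0,\phi_1$, where $\phi_j$ equals $1$ near $j$ and $0$ near $1-j$.

**Proposition 4.1.** *In this model, $\hat\theta=-\epsilon/\gamma_t+O_p(n^{-1/2})$ for every $\epsilon\in(0,\epsilon_2]$. The limit is also $-\epsilon/\gamma_t$ if $Z$ is instead uniform on $[0,1]$ and one uses Gaussian Kernel-SMM.*

This refutes the first assertion of the Claim on every interval $[\epsilon_1,\epsilon_2]$. The faulty step is in Lemma C.8 of KS, which treats the Laplacian as a bounded linear operator acting on the *averaged* moment. Here that moment has mean zero at $\theta_0$, while its Laplacian does not. The bias is small for small $\epsilon$, so it does not conflict with their experiments.

**Failure of the rate.** Let $T=Z$ be uniform on $[0,1]$, and let $Y$ be an independent uniform sign. Take $\psi=y-\theta$, $\Theta=[-1,1]$, all costs equal to $1$, and the kernel $e^{-(z-z')^2}$. Then $V=1$.

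**Proposition 4.2.** *In this model, (F) holds for every $\epsilon>0$, so $\hat\theta$ is consistent. However, for every $M$,*
$$\liminf_{n\to\infty}P\big(\sqrt n\,|\hat\theta-\theta_0|>M\big)\ge 3/16.$$

By Fatou's lemma the same bound holds for random $\epsilon$. Thus the restriction $\gamma_z=\infty$ in case (F) cannot simply be dropped.

The rate argument of KS also relies on their Lemma C.6, which bounds the spectrum of $\hat S$ away from zero uniformly in $n$. But $\hat\Omega$ has finite rank. When $\dim\mathcal H=\infty$, the smallest eigenvalue of $\hat S$ is therefore exactly $\lambda_n$.

## 5 Related Work

Regularized inverse weights for a continuum of moments go back to Carrasco and Florens (2000). Apart from KS, the closest work is Bennett and Kallus (2023), who derive the analogue of (4) for a covariance weight. Their consistency proof identifies a limiting objective, using a convergent first stage and a uniformly non-singular covariance. Our proof needs none of these. They also obtain asymptotic normality, which we do not address.

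Zhang et al. (2023) and Li, Lu and Song (2026) analyze unweighted kernel criteria, where no operator has to be inverted. For finitely many moments, Schennach and Starck (2025) obtain a Jacobian weight from unregularized transport, with no Laplacian term. The bias (5) is familiar from measurement error models, where Evdokimov and Zeleneev (2023) subtract such a term to correct the moments.

Our tools are known. Comparing the criterion at $\hat\theta$ and $\theta_0$ is standard (Newey and Smith, 2004) and is also used by KS. Step 1 of our rate proof condenses the operator convergence argument of KS, which they credit to Bennett and Kallus. Step 2 bounds an effective dimension (Caponnetto and De Vito, 2007) by approximation, in the spirit of Belkin (2018). Step 3 controls a random field by Sobolev's inequality, as is common in quasi-likelihood analysis (Yoshida, 2021). We know of no earlier correction of the Claim.

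## 6 Conclusion

At fixed $\epsilon$, the Laplacian in SMM changes the moment restriction, and the published guarantee fails. Consistency holds if the changed restriction still identifies $\theta_0$, or if $\epsilon$ vanishes fast enough. In both cases it follows from the ridge bound alone. Under the stated regularity conditions, taking $\epsilon_n=O(n^{-1/2})$ or deleting the Laplacian term gives the parametric rate and preserves the geometry-aware weight.

## A Proofs

### A.1 Previous Results

A bounded random element $W$ of a separable Hilbert space satisfies $E\|E_nW-EW\|^2\le E\|W\|^2/n$. Applying this on a finite net and using uniform continuity gives the **uniform law**: if $K$ is compact and $f:\Xi\times K\to\mathcal H$ is continuous, then
$$\sup_{\theta\in K}\|E_nf(\xi;\theta)-Ef(\xi;\theta)\|=o_p(1).$$
Consistency needs nothing more. The rate uses three standard facts.

**Rosenthal's inequality** (Pinelis, 1994, Theorem 4.1). If $E\|W\|^2\le\sigma^2$, $\|W\|\le M$ and $q\ge2$, then
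$$\big(E\|E_nW-EW\|^q\big)^{1/q}\le C_q\big(\sigma n^{-1/2}+Mn^{-1}\big).\tag{6}$$

**Sobolev's inequality** (Adams and Fournier, 2003, Theorem 4.12). If $q>p$ and $f$ is $C^1$ on a closed unit ball $D\subset\mathbb R^p$, then
$$\sup_D|f|^q\le C_{p,q}\int_D\big(|f|^q+|\nabla f|^q\big).\tag{7}$$
The same constant works on every larger ball, since such a ball is a union of unit balls.

**Donsker permanence** (van der Vaart and Wellner, 1996, Theorem 2.10.6). A Lipschitz function of finitely many uniformly bounded Donsker classes yields a Donsker class. In particular, $E_n-E$ is uniformly $O_p(n^{-1/2})$ on that class.

### A.2 Proof of Theorem 3.8: Consistency

Let $\epsilon_\infty=\lim\epsilon_n$, which is $\epsilon$ in case (F) and $0$ in case (V). The continuous function $\mu_{\epsilon_\infty}$ vanishes only at $\theta_0$. In case (V) this follows from Assumptions 3.2 and 3.4.

Since $\omega$ is bounded, $\lambda_nI\preceq\hat S\preceq CI$. The definition of $\hat\theta$ therefore gives
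$$c\|\hat\mu(\hat\theta)\|\le\|\hat\mu(\hat\theta)\|_n\le\|\hat\mu(\theta_0)\|_n\le\frac{\|\hat\mu(\theta_0)\|}{\sqrt{\lambda_n}}\le\frac{O_p(n^{-1/2})+\|\mu_{\epsilon_n}(\theta_0)\|}{\sqrt{\lambda_n}}.$$
The last norm is zero in case (F), and it is $O(\epsilon_n)$ in case (V) by (5). As $n\lambda_n\to\infty$, the right side is $o_p(1)$.

Since $g_{\epsilon_n}\to g_{\epsilon_\infty}$ uniformly, the uniform law yields $\|\mu_{\epsilon_\infty}(\hat\theta)\|=o_p(1)$. By compactness, $\|\mu_{\epsilon_\infty}\|$ is bounded away from zero outside each neighborhood of $\theta_0$. Hence $\hat\theta\to\theta_0$ in probability. ∎

### A.3 Proof of Theorem 3.8: Rate

Abbreviate $g=g_{\epsilon_n}$, $\mu=\mu_{\epsilon_n}$, $\lambda=\lambda_n$ and $\partial_j=\partial/\partial\theta_j$. Let $e=\hat\mu(\theta_0)-\mu(\theta_0)$ be the sampling noise. We replace $\hat S$ by the deterministic operator $S=E\omega(\xi;\bar\theta)+\lambda I$ and write
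$$\langle u,v\rangle_*=\langle u,S^{-1}v\rangle,\qquad\text{so that}\qquad \|v\|_*=\sup_{\langle h,Sh\rangle\le1}\langle v,h\rangle.$$

Because $V\succeq cI$, we have $\langle h,Sh\rangle\ge cE|h(Z)|^2+\lambda\|h\|^2$. In both cases under consideration, $(\epsilon_n/\gamma_z)^2\le C\lambda$. Thus, for $W=g(\xi;\theta_0)$ or $W=\partial_jg(\xi;\theta)$ with $\theta\in B$, (2) and (3) give
$$E\langle W,h\rangle^2\le C\big(E|h(Z)|^2+\lambda\|h\|^2\big)\le C\langle h,Sh\rangle.\tag{8}$$
In particular, $\|\partial_j\mu(\theta)\|_*\le C$ on $B$. The bias $b_n:=\|\mu(\theta_0)\|_*$ is zero in case (F). In case (V), (5) and Cauchy–Schwarz give $b_n\le C\beta\epsilon_n$.

**Step 1: the weight.** The operator $\omega$ is a sum of a fixed number of terms $v\otimes v$. Each $v$ is bounded and depends linearly on $(\psi,J_x\psi)$ with bounded coefficients. Hence
$$\|\hat S-S\|_{\rm op}\le CE_nw_{\bar\theta_n}+\|(E_n-E)\omega(\xi;\bar\theta)\|_{\rm HS}.$$
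The Hilbert–Schmidt term is $O_p(n^{-1/2})$ by the variance bound in A.1. The class $\{w_\theta\}$ is Donsker by permanence, so the first term is $O_p(n^{-\zeta})$. Therefore
$$\eta:=\|\hat S-S\|_{\rm op}/\lambda=O_p(n^{\rho-\zeta})=o_p(1).$$
We have $(1-\eta)S\preceq\hat S\preceq(1+\eta)S$. On the event $\eta\le1/4$, inversion gives
$$|\langle u,v\rangle_n-\langle u,v\rangle_*|\le2\eta\|u\|_*\|v\|_*\quad\text{for all }u,v.\tag{9}$$

**Step 2: the noise.** We show that
$$\eta\|e\|_*=O_p(n^{-1/2}).\tag{10}$$
Fix an integer $k\ge1$ and put $r=r_0\lambda^{1/(2k)}$. Cover $\mathcal Z$ by $O(r^{-d_z})$ balls of radius $r$ centered in $\mathcal Z$. Choose the constant $r_0$ small enough that all these balls lie in one compact set on which (2) holds.

Let $\mathcal H_0$ consist of the $h\in\mathcal H$ whose derivatives of order at most $k+1$ vanish at every center. This is a closed subspace of codimension $N\le Cr^{-d_z}$. For $h\in\mathcal H_0$, Taylor's theorem and (2) give, on $\mathcal Z$,
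$$|h|+|\Delta_zh|\le Cr^k\|h\|\le C\langle h,Sh\rangle^{1/2}.$$
With respect to the inner product $\langle\cdot,S\,\cdot\rangle$, choose an orthonormal basis $h_1,\dots,h_N$ of the orthogonal complement of $\mathcal H_0$. For $W=g(\xi;\theta_0)$,
$$\|W\|_*^2=\sup_{h\in\mathcal H_0,\ \langle h,Sh\rangle\le1}\langle W,h\rangle^2+\sum_{i=1}^N\langle W,h_i\rangle^2.$$
The supremum is at most $C$ by the Taylor bound. Each summand has mean at most $C$ by (8). Thus
$$nE\|e\|_*^2\le E\|W\|_*^2\le C(1+N)\le Cn^{\rho d_z/(2k)}.$$
Taking $k$ with $\rho d_z/(4k)\le\zeta-\rho$ proves (10).

**Step 3: the cross term.** Let $F(\theta)=\langle\hat\mu(\theta)-\hat\mu(\theta_0),e\rangle_*$. We show that
$$\sup_{\theta\in B}\frac{n|F(\theta)|}{(1+n|\theta-\theta_0|^2)^{3/4}}=O_p(1).\tag{11}$$
Fix $\theta\in B$ and $q=2p+2$. With the deterministic vector $h=S^{-1}\partial_j\mu(\theta)$,
$$\partial_jF(\theta)=\langle h,e\rangle+\langle\partial_j\hat\mu(\theta)-\partial_j\mu(\theta),e\rangle_*.$$
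Here $\langle h,Sh\rangle=\|\partial_j\mu(\theta)\|_*^2\le C$. So $\langle h,g(\xi;\theta_0)\rangle$ has second moment at most $C$ by (8), and its absolute value is at most $C\|h\|\le C\lambda^{-1/2}\le C\sqrt n$. By (6), the first term has $L^q$ norm at most $Cn^{-1/2}$.

The second term is bounded by $\lambda^{-1}\|\partial_j\hat\mu(\theta)-\partial_j\mu(\theta)\|\,\|e\|$. By Cauchy–Schwarz and (6) with exponent $2q$, its $L^q$ norm is at most $C/(n\lambda)\le Cn^{-1/2}$.

It follows that $u\mapsto nF(\theta_0+u/\sqrt n)$ has gradient bounded by $C$ in $L^q$, uniformly on the ball $\sqrt n(B-\theta_0)$. It vanishes at $0$, so its value at $u$ has $L^q$ norm at most $C|u|$. The function $f(u)=nF(\theta_0+u/\sqrt n)(1+|u|^2)^{-3/4}$ therefore satisfies
$$E\big(|f(u)|^q+|\nabla f(u)|^q\big)\le C(1+|u|)^{-q/2}.$$
The right side is integrable on $\mathbb R^p$. For large $n$, (7) gives $E\sup|f|^q\le C$, which proves (11).

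**Combining the estimates.** Put $d=\hat\mu(\hat\theta)-\hat\mu(\theta_0)$. Expanding $\|\hat\mu(\hat\theta)\|_n^2\le\|\hat\mu(\theta_0)\|_n^2$ gives $\|d\|_n^2\le-2\langle d,e+\mu(\theta_0)\rangle_n$. With probability tending to one, $\hat\theta\in B$ and $\eta\le1/4$. Then (9) yields
$$\tfrac12\|d\|_*^2\le2|F(\hat\theta)|+\|d\|_*\big(4\eta\|e\|_*+3b_n\big).$$
Using $st\le s^2/4+t^2$ and $S\preceq CI$, we obtain
$$c\|d\|^2\le\|d\|_*^2\le8|F(\hat\theta)|+4\big(4\eta\|e\|_*+3b_n\big)^2.\tag{12}$$

Let $G_\epsilon=J_\theta\mu_\epsilon(\theta_0)$, a linear map from $\mathbb R^p$ to $\mathcal H$. Assumptions 3.4 and 3.7 make $G_0$ injective. Since $G_\epsilon$ is affine in $\epsilon$, $\det(G_0^*G_\epsilon)$ is a polynomial of degree at most $p$ that is nonzero at $0$. Its roots are the exceptional values in the theorem, so $G_{\epsilon_\infty}$ is injective.

Now
$$d=\Big(\int_0^1J_\theta\hat\mu\big(\theta_0+s(\hat\theta-\theta_0)\big)\,ds\Big)(\hat\theta-\theta_0).$$
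By consistency and the uniform law, the integral converges to $G_{\epsilon_\infty}$ in probability. Hence $\|d\|\ge c|\hat\theta-\theta_0|$ with probability tending to one.

For $R=n|\hat\theta-\theta_0|^2$, estimates (10)–(12) now give
$$R\le O_p(1)(1+R)^{3/4}+O_p(1+nb_n^2).$$
By Young's inequality, the first term is at most $(1+R)/2+O_p(1)$. Thus $R=O_p(1+nb_n^2)$, which gives both stated rates. ∎

### A.4 Proof of Corollary 3.9

It suffices to verify (F) for almost every $\epsilon\in[\epsilon_1,\epsilon_2]$.

In case 1, $\mu_\epsilon=\mu_0$. In case 2, $\mu_\epsilon(\theta)=G_\epsilon(\theta-\theta_0)$, and $G_\epsilon$ is injective for all but at most $p$ values of $\epsilon$.

In case 3, both $\mu_0$ and $\mu_1-\mu_0$ vanish at $\theta_0$. On all of $\Theta$,
$$\|\mu_0(\theta)\|\ge c|\theta-\theta_0|,\qquad \|\mu_1(\theta)-\mu_0(\theta)\|\le C|\theta-\theta_0|.$$
Near $\theta_0$ these bounds follow from differentiability and the injectivity of $G_0$. Elsewhere they follow from compactness and identification. Since $\mu_\epsilon=\mu_0+\epsilon(\mu_1-\mu_0)$, condition (F) holds for $\epsilon<c/C$. ∎

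### A.5 Proof of Proposition 4.1

Let $\pi_j$ be the sample frequency of $Z=j$, and let $\bar U_j$ be the mean of $U$ in that group. Both groups are nonempty with probability tending to one.

All derivatives of $\phi_j$ vanish at the data, and $\Delta_x\psi=-2/\gamma_t$. Therefore
$$\langle\hat\mu(\theta),\phi_j\rangle=\pi_j(\bar U_j-\theta-\epsilon/\gamma_t).$$
The operator $\hat S$ is diagonal in this basis. So the squared criterion is $\sum_ja_j(\bar U_j-\theta-\epsilon/\gamma_t)^2$, with weights $a_j>0$ that do not depend on $\theta$.

Its unconstrained minimizer is $-\epsilon/\gamma_t$ plus a convex combination of $\bar U_0$ and $\bar U_1$. This point lies in $\Theta$, and both group means are $O_p(n^{-1/2})$. The same formula with $\epsilon_n$ in place of $\epsilon$ shows that the term $\beta\epsilon_n$ in Theorem 3.8 is sharp.

For the Gaussian variant, $\langle\mu_\epsilon(\theta),h\rangle=-(\theta+\epsilon/\gamma_t)Eh(Z)$, so the only zero of $\mu_\epsilon$ is $-\epsilon/\gamma_t$. In case (F), the argument in A.2 uses no property of $\theta_0$ except that it is the only zero. It therefore gives $\hat\theta\to-\epsilon/\gamma_t$ in probability. ∎

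### A.6 Proof of Proposition 4.2

Integrals are over $[0,1]$, and limits of random quantities are in probability. Put $Lh=h+\frac\epsilon2h''$. Then $\langle\mu_\epsilon(\theta),h\rangle=-\theta\int Lh$.

The space $\mathcal H$ contains $e^{-z^2}$ times every polynomial, so it is dense in $C^2[0,1]$. In particular, $\int Lh\ne0$ for some $h\in\mathcal H$, and (F) holds.

Since $Y^2=1$, the form $\langle h,\hat Sh\rangle=E_n[h^2+h'^2]+\lambda_n\|h\|^2$ depends only on the instruments. Define $v_n$ by $\langle v_n,h\rangle=E_nLh(Z)$. For each fixed nonzero $h\in\mathcal H$,
$$\|v_n\|_n^2\ge\frac{(E_nLh)^2}{\langle h,\hat Sh\rangle}\longrightarrow\frac{(\int Lh)^2}{\int(h^2+h'^2)}.$$
At $h=z^k$ with $k\ge2$, the limiting ratio is at least $\epsilon^2k^2/(4k+4)$. By density it is unbounded on $\mathcal H$, so $\|v_n\|_n\to\infty$.

Let $h_n=\hat S^{-1}v_n/\|v_n\|_n^2$. Since $\hat\mu(\theta)=\hat\mu(0)-\theta v_n$, the estimator is the projection onto $[-1,1]$ of
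$$\tilde\theta=E_n[Y\,Lh_n(Z)].$$
We have $E_nLh_n=1$ and $\langle h_n,\hat Sh_n\rangle=\|v_n\|_n^{-2}\to0$. Hence $\|h_n\|^2=o_p(n^{1/4})$.

Apply the variance bound in A.1 in $\mathcal H$ and in the space of Hilbert–Schmidt operators. Uniformly over $\|h\|\le1$, the sample means of $Lh$, $(Lh)^2$ and $h^2+h'^2$ are then within $O_p(n^{-1/2})$ of their integrals. At $h_n$ all three errors are $o_p(1)$.

It follows that $\int(h_n^2+h_n'^2)\to0$ and $\int Lh_n\to1$, so $h_n'(1)-h_n'(0)\to2/\epsilon$. The elementary bound
$$\sup|h_n'|^2\le\|h_n'\|_{L^2}^2+2\|h_n'\|_{L^2}\|h_n''\|_{L^2}$$
now forces $\|h_n''\|_{L^2}\to\infty$. Consequently $\sigma_n^2:=E_n(Lh_n)^2\to\infty$.

Given the instruments, $\sqrt n\,\tilde\theta$ is a weighted sum of independent signs. Its variance is $\sigma_n^2$, and its fourth moment is at most $3\sigma_n^4$. The Paley–Zygmund inequality gives $|\sqrt n\,\tilde\theta|\ge\sigma_n/2$ with conditional probability at least $(3/4)^2/3=3/16$. Since $|\hat\theta|=\min(|\tilde\theta|,1)$, the proposition follows. ∎
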